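# Optimal Targets for Approachability in Unknown Games: A Maximal Gap, and No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approachability in unknown games, a decision-maker tries to keep the distance of her average payoff to a set below a target function of the opponent's average play. Mannor, Perchet and Stoltz showed that the best-in-hindsight target cannot always be achieved, and proposed targets built from response functions. They left open whether this class is optimal, and whether minimal (admissible) targets can be given in closed form. We answer both questions in the negative, in finite games where the cost is the largest of several average losses. First, the best-in-hindsight target may be achievable while every response-based target exceeds it somewhere by almost the whole range of the losses. Second, for every effectively closed set there is a game with three actions in which *every* admissible target encodes that set. In particular, there is a $3\times10$ game with no admissible target definable in an o-minimal structure. These games are additive, and we show that additive games with two actions always have a piecewise linear admissible target. For general games with two actions, it is undecidable whether the best-in-hindsight target is achievable.

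## 1. Introduction

Blackwell's (1956) theory of approachability tells a decision-maker when she can drive an average of vector payoffs to a prescribed set. When the set is out of reach, she has to decide what to aim for instead. Mannor, Perchet and Stoltz (2014), henceforth MPS, let the distance to the set depend on the opponent's average play through a *target function*. The ideal target $\varphi^\star$ is the distance obtained by the best mixed action in hindsight, and it is not always achievable. MPS associate an achievable target $\varphi^\Psi$ with every response function $\Psi$, and so improve on the classical concave relaxation of $\varphi^\star$.

They call a target *admissible* if it is minimal among achievable targets. They obtain one from Zorn's lemma, and observe that a particular $\varphi^\Psi$ may or may not be admissible. They leave open the optimality of the class as a whole, and the construction of admissible targets in closed form (see their Section 4.4 and Appendix D).

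**How much do response-based targets lose?** They can lose almost everything. We give games with losses in $[0,1]$ in which $\varphi^\star$ is achievable, while each $\varphi^\Psi$ is close to $1$ at some point where $\varphi^\star$ is close to $0$.

**What should replace them?** No class of formulas can do so without loss. A game typically has many admissible targets, since the decision-maker can choose where to incur her regret. It is therefore not enough to exhibit one complicated admissible target. Our main result gives games in which all of them are complicated: each one encodes a set prescribed in advance, such as the Cantor set.

**Short literature review.** Even-Dar et al. (2009) obtain vanishing regret for a convex global cost whose best-in-hindsight value is concave. Bernstein and Shimkin (2015) reach the concave relaxation by means of responses. Mannor, Tsitsiklis and Yu (2009) prove that the analogous relaxation is optimal under a single sample path constraint. For the cost studied here, Kesselheim and Singla (2020) come within a factor $O(\log d)$ of $\varphi^\star$ with $d$ objectives, and this factor is optimal in the worst case. Marinov et al. (2026) improve the convergence rates for response-based sets, and AmaniHamedani and Walton (2026) attain the best constant target. None of these works describes the minimal targets of a general game. Approachable sets were characterized by Hou (1971) and Spinat (2002), and Mannor and Tsitsiklis (2009) proved that deciding approachability is NP-hard.

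We borrow three ideas. The averaging argument of Section 3 follows the lower bound of Azar et al. (2003) for oblivious routing. The simulation of machines by piecewise linear dynamics is classical (Koiran et al., 1994; Asarin et al., 1995). The formula of Section 5.1 is a one-sided version of McShane's (1934) extension formula. The main new ingredient is Lemma 5, which removes regret from a prescribed region without adding any elsewhere.

**Outline.** Section 2 describes the setting. Section 3 bounds the response-based targets from below, and Section 4 proves the main result. Section 5 deals with two actions. Two routine proofs are in the appendix.

## 2. Setup, notation, and aim

**Setting: the largest of several losses.** A *game* consists of finite action sets $\mathcal A,\mathcal B$ and a loss function $\ell:\mathcal A\times\mathcal B\to\mathbb Q_+^d$, extended bilinearly. Its $d$ components are the *objectives*. At round $t$, the decision-maker picks $x_t\in\Delta(\mathcal A)$ and the opponent picks $y_t\in\Delta(\mathcal B)$, which is then revealed. We write
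$$\bar r_T=\frac1T\sum_{t\le T}\ell(x_t,y_t),\qquad M_T=\sum_{t\le T}y_t,\qquad \bar y_T=\frac{M_T}{T},\qquad C(r)=\max_j r_j .$$
We require $y\mapsto\ell(\cdot,y)$ to be injective. This is then the setting of MPS, with their set $\mathcal K$ identified with $\Delta(\mathcal B)$. As in their first example, $C(\bar r_T)$ is the distance to the negative orthant in the supremum norm. The game is *additive* if $\ell(a,b)=u(a)+w(b)$ for some functions $u,w$.

**Target functions.** A target is an upper semicontinuous function $\varphi:\Delta(\mathcal B)\to[0,\infty)$. It is *achievable* if some strategy makes $(\bar y_T,\bar r_T)$ converge to
$$\mathcal G_\varphi=\{(y,r):C(r)\le\varphi(y)\},$$
uniformly over the opponent's strategies (with high probability, if the strategy is randomized). It is *admissible* if it is achievable and no other achievable target lies below it.

Upper semicontinuity means that $\mathcal G_\varphi$ is closed, as the existence proof of MPS also assumes. Without it, one could lower a continuous target at a single point and leave the closure of $\mathcal G_\varphi$ unchanged.

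The best-in-hindsight target is $\varphi^\star(y)=\min_x C(\ell(x,y))$. For a response function $\Psi:\Delta(\mathcal B)\to\Delta(\mathcal A)$, MPS define
$$\varphi^\Psi(y)=\sup\Bigl\{C\Bigl(\sum_i\mu_i\,\ell(\Psi(y^i),y^i)\Bigr):\ \sum_i\mu_iy^i=y\Bigr\},$$
where the supremum is over finite convex decompositions of $y$. We pass to the upper semicontinuous envelope if necessary. We only use the decomposition into pure actions:
$$\varphi^\Psi(y)\ge C\Bigl(\sum_b y_b\,\ell(\Psi(b),b)\Bigr).\tag{1}$$

**Notation.** The norm $\|\cdot\|$ is the $\ell_1$-norm. Functions on $\Delta(\mathcal B)$ are extended to $\mathbb R_+^{\mathcal B}$ by positive homogeneity. The *regret* is
$$R_T=T\,C(\bar r_T)-\varphi^\star(M_T),\qquad R_0=0 .$$

### 2.1 Three elementary facts

A *path* is a finite sequence $M^{(0)}\le M^{(1)}\le\cdots$ in $\mathbb R_+^{\mathcal B}$. Put $D^{(i)}=M^{(i)}-M^{(i-1)}$, with $M^{(-1)}=0$. The opponent *follows the path at scale $\lambda$* if, in phase $i$, he plays $D^{(i)}/\|D^{(i)}\|$ during $\lfloor\lambda\|D^{(i)}\|\rfloor$ rounds. If phase $i$ ends at time $t_i$, then $M_{t_i}/\lambda\to M^{(i)}$ as $\lambda\to\infty$.

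**Lemma 1.** *Let $\varphi$ be achievable, and let $\psi=\varphi-\varphi^\star$.*

*(a) Some deterministic strategy $\sigma$ achieves $\varphi$.*

*(b) Under $\sigma$, every path satisfies $\limsup_{\lambda\to\infty} R_{t_i}/\lambda\le\psi(M^{(i)})$ for all $i$. In particular $\psi\ge0$.*

*(c) Let $W\ge0$ be continuous on $\Delta(\mathcal B)$, and let $R_T$ be the regret of $\sigma$. If a deterministic strategy has regret at most $\min\{R_T,W(M_T)\}+O(1)$, uniformly over all sequences, then it achieves $\min\{\varphi,\varphi^\star+W\}$.*

The proof is in Appendix A.

### 2.2 From constraints to losses

A function is *polyhedral* if it is a maximum of finitely many rational linear forms. It is *piecewise linear* if it is obtained from rational linear forms by finitely many sums, rational multiples and maxima. Piecewise linear functions are positively homogeneous and Lipschitz. Each is a difference of two polyhedral functions, by induction and the identity
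$$\max\{g_1-g_1',\,g_2-g_2'\}=\max\{g_1+g_2',\,g_2+g_1'\}-(g_1'+g_2').$$

**Lemma 2.** *Consider finitely many functions $e_j:\mathcal A\times\mathcal B\to\mathbb Q$, extended bilinearly, and piecewise linear functions $f_j$ on $\mathbb R^{\mathcal B}$. Assume that for every $y$ there is an $x$ with $e_j(x,y)+f_j(y)\le0$ for all $j$. Then one can compute a game such that, for all weights $\mu_t\ge0$ and $M=\sum_t\mu_ty_t$,*
$$C\Bigl(\sum_t\mu_t\,\ell(x_t,y_t)\Bigr)-\varphi^\star(M)=\max_j\Bigl(\sum_t\mu_t\,e_j(x_t,y_t)+f_j(M)\Bigr)_+ .\tag{2}$$
*In this game $\varphi^\star$ is polyhedral. The game is additive if the $e_j$ do not depend on $b$.*

**Proof.** Index the constraints by $j\ge1$, and write $f_j=g_j-g_j'$ with $g_j,g_j'$ polyhedral. Set $e_0=0$, $h_0=\sum_jg_j'$ and $h_j=h_0+f_j$. All the $h_j$ are polyhedral.

For each $j\ge0$ and each linear form $\langle w,\cdot\rangle$ in the maximum defining $h_j$, create the objective $e_j(a,b)+w_b+\kappa$. The constant $\kappa$ is chosen so that all these losses are at least $1$. Add the objectives $\mathbb 1\{b=b'\}$ for $b'\in\mathcal B$; they ensure injectivity and do not affect $C$.

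The cost in (2) then equals $\kappa\|M\|+h_0(M)$ plus the right-hand side of (2). Taking a single term and using the assumption gives $\varphi^\star(M)=\kappa\|M\|+h_0(M)$. ∎

Thus the regret can be made equal to the largest violation of constraints that are not convex in $M$, even though the cost is convex.

## 3. Response-based targets can lose the whole range of the losses

**Theorem 1.** *For every $\varepsilon>0$ there is a game with losses in $[0,1]$ such that:*

1. *some strategy ensures $R_T\le1$ for all $T$, so that $\varphi^\star$ is achievable;*
2. *for every response function $\Psi$, there is a $y$ with $\varphi^\star(y)\le\varepsilon$ and $\varphi^\Psi(y)\ge1-\varepsilon$.*

**Comments on the result.** In this game $\varphi^\star$ is the only admissible target. The gap cannot exceed $1$, and it persists when $\Psi$ is tailored to the game.

**Proof.** Fix an integer $K\ge2$ and consider $n=K^4+1$ sites. An action $b$ of the opponent is a set of $K$ sites, which he attacks. An action $a$ of the decision-maker is an ordering of the sites, and it protects the first site of $b$. There are two families of objectives:

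- for each site $i$, the loss $\ell_i(a,b)$ is $1$ if $i$ is attacked and not protected, and $0$ otherwise;
- for each set $S$ of at most $K^2$ sites, $\ell_S(b)=1/K+\mathbb 1\{|b\cap S|\ge2\}$.

For injectivity we add the objectives $\mathbb 1\{b=b'\}$, each of which is dominated by $\ell_S$ with $S=b'$. Let $H(y)=\max_S\ell_S(y)$. Since $\ell_S$ does not depend on $a$, we have $\varphi^\star\ge H$.

*The strategy.* Let $h_i(t)=\sum_{s\le t}y_s\{b:i\in b\}$ be the total weight of the attacks on $i$. At round $t$, order the sites by decreasing $h_i(t-1)$.

Fix $T$ and let $S=\{i:h_i(T)>T/K\}$. Since $\sum_ih_i(T)=KT$, we have $|S|\le K^2$. Consider a site $i$. The rounds with $h_i(t-1)\le T/K$ form an initial segment, and they contribute at most $T/K+1$ to its loss. In any later round $t\le T$, the site $i$ and all sites ranked before it belong to $S$, so that $\ell_i(a_t,b)\le\mathbb 1\{|b\cap S|\ge2\}$ for all $b$. Hence
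$$C(\bar r_T)\le H(\bar y_T)+1/T .$$
Applied to constant sequences, this gives $\varphi^\star\le H$. Therefore $\varphi^\star=H$ and $R_T\le1$.

*The response-based targets.* Let $y^i$ be uniform over the sets $b$ that contain $i$. If $|b\cap S|\ge2$, then $b$ meets $S\setminus\{i\}$. A union bound yields
$$\varphi^\star(y^i)\le\frac1K+K^2\,\frac{K-1}{n-1}\le\frac2K .$$
Drawing $i$ uniformly and then $b$ from $y^i$ is the same as drawing $b$ uniformly and then $i$ uniformly in $b$. Exactly one site of $b$ is protected, so
$$\frac1n\sum_i\sum_by^i_b\,\ell_i(\Psi(b),b)=1-\frac1K .$$
By (1), some $i$ has $\varphi^\Psi(y^i)\ge1-1/K$. Dividing all losses by $1+1/K$ proves the theorem with $\varepsilon=2/(K+1)$. ∎

## 4. Admissible targets have no closed form in general

A set $Z\subseteq\mathbb R_+^m$ is *effectively closed* if its complement in $\mathbb R^m$ is the union of a computably enumerable family of open rational boxes. Given distinguished actions $b_0,\dots,b_m$ of the opponent and $z\in\mathbb R_+^m$, we consider the slice
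$$\Delta_z=\{y\in\Delta(\mathcal B):\ y_{b_0}>0\ \text{ and }\ y_{b_i}=z_i\,y_{b_0}\ \text{ for } i=1,\dots,m\}.$$

**Theorem 2.** *For every effectively closed set $Z\subseteq\mathbb R^m_+$ there is an additive game with $|\mathcal A|=3$ in which every admissible target $\varphi$ satisfies*
$$\{z\in\mathbb R_+^m:\ \varphi=\varphi^\star\text{ on }\Delta_z\}=Z .\tag{3}$$
*In this game $\varphi^\star$ is polyhedral, admissible targets exist, and no $\varphi^\Psi$ is admissible. For the middle-thirds Cantor set, one can take $|\mathcal B|=10$.*

To give a meaning to "closed form", recall the notion of an *o-minimal structure*. It is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is *definable* if its graph belongs to the family.

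One such structure contains the exponential and all analytic functions restricted to compact boxes (van den Dries and Miller, 1994). It therefore contains every finite expression built from real constants, arithmetic operations, $\exp$, $\log$, case distinctions by inequalities, and suprema or infima over finitely many real variables.

**Corollary.** *There is an additive $3\times10$ game in which no admissible target is definable in any o-minimal structure.*

Indeed, if $\varphi$ is definable then so is the left-hand side of (3), and the Cantor set is not.

**Comments on the result.** Admissibility cannot be weakened to achievability here, since large constant targets are achievable. The theorem also holds, with the same proof, if only continuous targets are allowed.

### 4.1 A game that iterates a map

A *system* with $k$ inputs and of dimension $n$ consists of:

- a rational linear map $J:\mathbb R^k\to\mathbb R^n$;
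- a map $\tau:\mathbb R^n\to\mathbb R^n$ with piecewise linear components;
- a nonzero piecewise linear function $\theta:\mathbb R^n\to\mathbb R_+$, with $\theta(Jp)=0$ for all $p\in\mathbb R_+^k$.

Its *escape set* is the cone
$$E=\{p\in\mathbb R^k_+:\ \theta(\tau^L(Jp))>0\text{ for some }L\ge0\}.$$

For example, let $k=n=2$, let $J$ be the identity, and take
$$\tau(w,z)=\bigl(w,\ 3\min\{z,w-z\}\bigr),\qquad\theta(w,z)=(-z)_+ .\tag{4}$$
Then $(1,z)\notin E$ exactly when the orbit of $z$ under the tent map of slope $3$ stays in $[0,1]$. This means that $z$ lies in the Cantor set. The next lemma, proved in Appendix B, provides the other systems that we need.

**Lemma 3.** *(a) For every effectively closed $Z\subseteq\mathbb R_+^m$ there is a system with $m+2$ inputs such that, for $z\in\mathbb R_+^m$, we have $z\notin Z$ if and only if $(1,z,u)\in E$ for some $u\ge0$.*

*(b) There are piecewise linear $\tau$ and $\theta\ge0$, and a computable sequence $(\xi_e)_{e\in\mathbb N}$ of vectors of $\mathbb N^n$ with first coordinate $1$, such that $\{e:\theta(\tau^L(\xi_e))>0\text{ for some }L\}$ is undecidable.*

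Fix a system. By homogeneity, multiplying $J$, $\tau$ and $\theta$ by positive rationals does not change $E$. We may therefore assume that all three are $1$-Lipschitz. Define
$$F(\xi)=\sup_{L\ge0}\theta(\tau^L(\xi)).$$
This function is nonnegative, homogeneous and $1$-Lipschitz, and it satisfies
$$\theta\le F,\qquad F\circ\tau\le F .\tag{5}$$

**The opponent.** He has $k+4n$ actions. The first $k$ are *inputs*, and $p\in\mathbb R_+^k$ denotes the corresponding coordinates of $M$. The next $2n$ are *$U$-moves*; each adds a basis vector, or its opposite, to a register $U\in\mathbb R^n$. The last $2n$ are *$V$-moves*, which act likewise on a register $V\in\mathbb R^n$. Let $T_P,T_U,T_V$ be the total weights of the three groups.

All of $p,U,V,T_P,T_U,T_V$ are linear functions of $M$. We also set $W=F(Jp)$. Then $0\le W\le T_P$, and $W>0$ exactly when $p\in E$.

**The decision-maker.** Her actions are $0,1,2$. Let $N_a$ be the total weight she has put on action $a$. She holds two *credits*,
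$$c_1=T_V+T_P-6N_1,\qquad c_2=T_U+T_P-6N_2 .\tag{6}$$
For $c=(c_1,c_2)$, we define four violations:
$$\begin{aligned}
v_1(c)&=c_1-\|V-Jp\|-T_U,\\
v_2(c)&=c_2-c_1-\|U-\tau(V)\|-(5T_P-T_U)_+,\\
v_3(c)&=c_1-c_2-\|U-V\|,\\
v_4(c)&=\theta(V)-c_1 .
\end{aligned}$$

The idea is that $v_1$ empties the first credit when $V$ holds the input. The opponent can then iterate $\tau$ by overwriting the two registers in turn. Meanwhile $v_2$ and $v_3$ pass the shortage from one credit to the other, and $v_4$ exposes it if the orbit escapes. The last terms of $v_1$ and $v_2$ provide some slack for Lemma 5.

We check the assumption of Lemma 2. Given $M=y$, take
$$c_1=\theta(V),\qquad c_2=\min\{\theta(U),\theta(V)\}.\tag{7}$$
Since $0\le c_1\le T_V$ and $0\le c_2\le T_U$, equation (6) gives $N_1,N_2\in[0,1/6]$, and these define a mixed action. All four violations are nonpositive, because $\theta$ is $1$-Lipschitz and $\theta(Jp)=0$. Lemma 2 thus provides an additive game in which, at every time,
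$$R_T=\max\{0,v_1(c),v_2(c),v_3(c),v_4(c)\}.$$

### 4.2 Regret cannot be avoided when the input escapes

**Lemma 4.** *Let $\varphi$ be achievable and $\psi=\varphi-\varphi^\star$. For all $M$ and $L\ge0$, there are points $M^{(1)},\dots,M^{(2L+1)}$, each with the same input $p$ as $M$ and with $T_U\ge5T_P$, such that*
$$\theta(\tau^L(V))-\|V-Jp\|-T_U\ \le\ \psi(M)+2\sum_{i=1}^{2L+1}\psi(M^{(i)}),\tag{8}$$
*where the left-hand side is evaluated at $M$.*

**Proof.** Let $M^{(0)}=M$. Obtain $M^{(1)}$ by adding equal amounts of two opposite $U$-moves, until $T_U\ge5T_P$. Then, for $i=1,\dots,L$, add $U$-moves to reach a point $M^{(2i)}$ where $U=\tau(V)$, and add $V$-moves to reach a point $M^{(2i+1)}$ where $V=U$.

Let the opponent follow this path against a deterministic strategy achieving $\varphi$. Along some sequence $\lambda\to\infty$, the credits at the end of each phase $i$, divided by $\lambda$, converge to a limit $c^{(i)}$. By Lemma 1(b), all violations of $c^{(i)}$ at $M^{(i)}$ are at most $\psi_i=\psi(M^{(i)})$.

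By (6), $c_1$ cannot increase during $U$-moves, and $c_2$ cannot increase during $V$-moves. With $V$ and $T_U$ evaluated at $M$, the bound on $v_1$ gives
$$c_1^{(1)}\le c_1^{(0)}\le\|V-Jp\|+T_U+\psi_0 .$$
For $1\le i\le L$, the bounds on $v_2$ and $v_3$ give
$$c_2^{(2i)}\le c_1^{(2i)}+\psi_{2i}\le c_1^{(2i-1)}+\psi_{2i},\qquad
c_1^{(2i+1)}\le c_2^{(2i+1)}+\psi_{2i+1}\le c_2^{(2i)}+\psi_{2i+1}.$$
Finally, the bound on $v_4$ gives $\theta(\tau^L(V))\le c_1^{(2L+1)}+\psi_{2L+1}$. Chaining these inequalities and using $\psi\ge0$ proves (8). ∎

### 4.3 Regret can be removed for free when the input does not escape

**Lemma 5.** *For every deterministic strategy, with regret $R_T$, there is another one whose regret is at most $\min\{R_T,W(M_T)\}+6$, for all $T$ and all sequences.*

**Proof.** The new strategy simulates the given one, whose credits we denote by $c$. Time indices are omitted when possible.

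*Step 1: clipping the credits.* Let
$$\bar c=\bigl(F(V),F(U)\bigr),\qquad \underline c=\bar c-(W,W).$$
By (5) and the Lipschitz property of $F$,
$$v_1(\underline c)\le-T_U,\qquad v_2(\underline c)=v_2(\bar c)\le-(5T_P-T_U)_+,\qquad v_3(\underline c)=v_3(\bar c)\le0,\qquad v_4(\bar c)\le0 .\tag{9}$$
Let $c'$ be the coordinatewise median of $\underline c$, $c$ and $\bar c$. Since $\underline c\le c'\le\bar c$, we get
$$v_1(c')\le W-T_U,\qquad v_2(c')\le W-(5T_P-T_U)_+,\qquad v_3(c')\le W,\qquad v_4(c')\le W .\tag{10}$$

We also have $v_j(c')\le R_t$ for all $j$. For $j=1$ and $j=4$, this follows from (9) and
$$\min\{c_1,\bar c_1\}\le c_1'\le\max\{c_1,\underline c_1\}.$$
For $j=2$ and $j=3$, the inequality $v_j\le R_t$ bounds one coordinate by the other plus a constant. It holds for $\underline c$, $c$ and $\bar c$. It therefore holds for $c'$, since the median is monotone and commutes with translations. Altogether,
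$$\max_jv_j(c')\le\min\{R_t,W\}.\tag{11}$$

Let $N_1',N_2'$ be the counts that correspond to $c'$ through (6). In each round, $F(V)$, $F(U)$ and $W$ vary by at most the increments of $T_V$, $T_U$ and $T_P$, respectively. The counts corresponding to $\underline c$ and $\bar c$ thus start at $0$ and have increments in $[0,1/3]$. Each $N_a'$ is the median of two such sequences and of $N_a$. Hence it starts at $0$, and its increments $\rho_{a,t}$ lie in $[0,1]$.

However, $\rho_{1,t}+\rho_{2,t}$ may exceed $1$, so these increments cannot always be played.

*Step 2: queueing the excess.* We choose amounts $s_{1,t},s_{2,t}\ge0$ with sum at most $1$, and keep backlogs
$$q_{a,t}=q_{a,t-1}+\rho_{a,t}-s_{a,t},\qquad q_{a,0}=0 .$$
If $\sum_a(q_{a,t-1}+\rho_{a,t})\le1$, we serve everything, so that $q_t=0$. Otherwise, let $t_0<t$ be the last time with $q_{t_0}=0$, and distinguish two cases.

- (A) If $T_U\ge2T_P$ at time $t_0$, take $s_t=\frac12(1+\rho_{1,t}-\rho_{2,t},\ 1+\rho_{2,t}-\rho_{1,t})$. This maintains $q_1=q_2$.
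- (B) Otherwise, take $s_t=(\rho_{1,t},\ 1-\rho_{1,t})$. This maintains $q_1=0$.

In both cases one unit is served and the total backlog is positive. Thus $0\le q_1\le q_2$ at all times.

The counts $\sum_{t'\le t}s_{t'}$ correspond to the credits $c''=c'+6q$. We claim that $c''$ also satisfies (11). This is clear if $q_t=0$. Otherwise, let $\delta=t-t_0$, and let $P$ be the value of $T_P$ at time $t_0$. Then $W\le P$ at time $t_0$, so that
$$c'_{a,t}\ge\underline c_{a,t}\ge\underline c_{a,t_0}-\delta\ge c'_{a,t_0}-P-\delta .$$
By (6), $6(N'_{a,t}-N'_{a,t_0})\le P+2\delta$ for $a=1,2$. Since $\delta$ units were served after time $t_0$,
$$6(q_{1,t}+q_{2,t})\le2(P+2\delta)-6\delta=2(P-\delta).$$

Passing from $c'$ to $c''$ does not increase $v_3$ or $v_4$, because $0\le q_1\le q_2$. For the two other violations we use (10), and the bound $W\le P+\delta$ at time $t$. In case (A), $v_2$ is unchanged and
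$$v_1(c'')\le W-T_U+6q_1\le(P+\delta)-2P+(P-\delta)=0 .$$
In case (B), $v_1$ is unchanged. At time $t$ we have $T_U\le2P+\delta$ and $T_P\ge P$, so that
$$v_2(c'')\le W-(5T_P-T_U)+6q_2\le(P+\delta)-(3P-\delta)+2(P-\delta)=0 .$$
This proves the claim.

*Step 3: playing one round late.* The vector $s_t$ is known at the end of round $t$. The new strategy plays action $0$ at the first round, and $(1-s_{1,t}-s_{2,t},\,s_{1,t},\,s_{2,t})$ at round $t+1$. Its credits at time $T$ are $c''_T+6s_T$. This raises each violation by at most $6$. ∎

### 4.4 Proof of Theorem 2

Take the system of Lemma 3(a), and let $b_0,\dots,b_m$ be its first $m+1$ inputs. For the Cantor set, take (4) instead and ignore $u$ below; the opponent then has $2+4\cdot2=10$ actions.

*The identity (3).* Let $\varphi$ be admissible. By Lemmas 5 and 1(c), the target $\min\{\varphi,\varphi^\star+W\}$ is achievable. Minimality gives
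$$\varphi^\star\le\varphi\le\varphi^\star+W .\tag{12}$$
If $z\in Z$, then $W$ vanishes on $\Delta_z$, and so $\varphi=\varphi^\star$ there.

If $z\notin Z$, pick $p=(1,z,u)\in E$, and a point $M$ with this input, with $V=Jp$ and with $T_U=0$. The left-hand side of (8) is positive for some $L$. Hence $\varphi>\varphi^\star$ at some point with input $p$. After normalization, this point lies in $\Delta_z$.

*An admissible target exists.* Let
$$\psi^\circ=\bigl(F(V)-\|V-Jp\|-T_U\bigr)_+ .$$
The counts corresponding to $\bar c$ have increments in $[0,1/3]$, so they can be played one round late. By (9), the regret is then at most $\psi^\circ(M_T)+6$. Thus $\varphi^\star+\psi^\circ$ is achievable.

Moreover, $\psi^\circ\le(T_P-T_U)_+$ vanishes wherever $T_U\ge5T_P$. If $\varphi^\star+\psi$ is achievable and $\psi\le\psi^\circ$, the sum in (8) therefore vanishes. Taking the supremum over $L$, and using $\psi\ge0$, gives $\psi\ge\psi^\circ$. Hence $\varphi^\star+\psi^\circ$ is admissible.

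*No $\varphi^\Psi$ is admissible.* Otherwise, (12) gives $\varphi^\Psi=\varphi^\star$ wherever $p=0$. Let $c^\Psi(M)$ be the credits obtained by answering each pure action $b$ with $\Psi(b)$. They are linear in $M$. By (1) and (2), all their violations are nonpositive when $p=0$.

Pick $\xi$ with $\theta(\xi)>0$. Let $M^+$ and $M^-$ consist of $V$-moves only, with $V=\xi$ and $V=-\xi$ respectively. From $v_4\le0$ we get $c_1^\Psi(M^+)>0$ and $c_1^\Psi(M^-)\ge0$. From $v_1\le0$ we get $c_1^\Psi(M^++M^-)\le0$. This contradicts linearity. ∎

## 5. The case of two actions

### 5.1 Additive games have a closed-form admissible target

We first show that three actions are necessary in Theorem 2. Let $\mathcal A=\{0,1\}$ and $\ell(a,b)=a\,u+w(b)$. If $N\in[0,\|M\|]$ is the total weight put on action $1$, the cumulative cost is $G(N,M)=C(Nu+w(M))$. Let $f(M)$ be the largest minimizer of $G(\cdot,M)$ on this interval, and let
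$$\Phi(M)=\min_{M'\ge0}\bigl\{f(M')+\|(M-M')_+\|\bigr\}.$$

**Theorem 3.** *In an additive game with two actions, $\varphi^\circ(y)=G(\Phi(y),y)$ is an admissible target. It is piecewise linear, and a formula for it can be computed. The target $\varphi^\star$ is achievable if and only if $\varphi^\star=\varphi^\circ$, which is decidable.*

**Proof.** By linear programming duality, $\varphi^\star$ is polyhedral. The function
$$f(M)=\min\Bigl\{\|M\|,\ \min_{j:\,u_j>0}\frac{\varphi^\star(M)-w_j(M)}{u_j}\Bigr\}$$
is thus piecewise linear. It is therefore a minimum of finitely many polyhedral functions, all nonnegative on $\mathbb R_+^{\mathcal B}$. So $\Phi$ is the smallest of the values of finitely many linear programs. In particular, the minimum defining $\Phi$ is attained, and $\Phi$ is piecewise linear with a computable formula.

We have $0\le\Phi\le f$ and $\Phi(0)=0$, as well as
$$0\le\Phi(M+D)-\Phi(M)\le\|D\|\qquad\text{for }D\ge0 .\tag{13}$$
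Playing action $1$ with probability $\Phi(M_t)-\Phi(M_{t-1})$ at round $t+1$ therefore achieves $\varphi^\circ$.

Now let a deterministic strategy achieve some $\varphi\le\varphi^\circ$. Fix $M$, let $M'$ attain the minimum defining $\Phi(M)$, and let $M\wedge M'$ be their coordinatewise minimum. Applying (13) twice from $M\wedge M'$ gives $\Phi(M)\le\Phi(M')+\|(M-M')_+\|$. Hence $\Phi(M')=f(M')$, and so $\varphi(M')\le\varphi^\star(M')$.

Consider the paths $(M\wedge M',\,M')$ and $(M\wedge M',\,M)$, which share their first phase. Along some sequence of scales, the normalized weight of action $1$ converges to $N_0$ at the end of this phase, and to $N'$ and $N$ at the ends of the two paths. By Lemma 1(b), $G(N',M')\le\varphi^\star(M')$, so that $N_0\le N'\le f(M')$. It follows that
$$N\le N_0+\|(M-M')_+\|\le\Phi(M)\le f(M).$$
The convex function $G(\cdot,M)$ is nonincreasing on $[0,f(M)]$. Using Lemma 1(b) again, we get $\varphi(M)\ge G(N,M)\ge\varphi^\circ(M)$. Thus $\varphi^\circ$ is admissible.

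The last claim follows, since $\varphi^\star\le\varphi^\circ$ and equality of piecewise linear functions can be tested by linear programming. ∎

### 5.2 Without additivity, achievability of $\varphi^\star$ is undecidable

**Theorem 4.** *There are integers $B$ and $d$ such that no algorithm decides whether $\varphi^\star$ is achievable in a given game with $|\mathcal A|=2$, $|\mathcal B|=B$ and $d$ objectives. This holds even under the promise that either $\varphi^\star$ is not achievable or some strategy ensures $R_T\le2$ for all $T$.*

**Proof.** Take $\tau$, $\theta$ and $\xi_e$ from Lemma 3(b). Rescale $\tau$ and $\theta$ to be $1$-Lipschitz, and define $F$ as before. It is undecidable whether $F(\xi_e)=0$.

*The game.* The opponent has only $U$-moves and $V$-moves. Let $\beta_t$ be the weight of the $V$-moves in $y_t$. Let $\mathcal A=\{-1,1\}$, and identify a mixed action with its mean $x_t\in[-1,1]$. The credits are now
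$$c_1=\sum_{t\le T}\beta_t(1-2x_t),\qquad c_2=\sum_{t\le T}(1-\beta_t)(1+2x_t).$$
We drop $v_1$, keep $v_3$ and $v_4$, and replace $v_2$ by
$$v_2(c)=c_2-c_1-\min\bigl\{\|U-\tau(V)\|,\ \|U-(U_1)_+\,\xi_e\|\bigr\},$$
where $U_1$ is the first coordinate of $U$.

Suppose that $2x_t=\alpha_t-\alpha_t'$ with $\alpha_t,\alpha_t'\in[0,2]$, and put
$$\tilde c=\Bigl(T_V-\sum_{t\le T}\alpha_t,\ \ T_U-\sum_{t\le T}\alpha_t'\Bigr).$$
Then $c_2-c_1=\tilde c_2-\tilde c_1$ and $c_1\ge\tilde c_1$. Consequently,
$$v_j(c)\le v_j(\tilde c)\qquad\text{for }j=2,3,4 .\tag{14}$$
For a single round, $\tilde c$ can be chosen as in (7). So Lemma 2 applies, and gives a game whose regret is $\max\{0,v_2,v_3,v_4\}$. Only the coefficients of the formulas depend on $e$. The size of this game, with repeated objectives kept, is therefore independent of $e$.

*The case $F(\xi_e)=0$.* Here $F(U)\le\|U-(U_1)_+\xi_e\|$. Together with (5) and $F\ge0$, this shows that all violations of $\bar c=(F(V),F(U))$ are nonpositive.

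Let $\alpha_1=\alpha_1'=0$. Let $\alpha_{t+1}$ and $\alpha'_{t+1}$ be the increments of $T_V-F(V)$ and $T_U-F(U)$ at round $t$; they lie in $[0,2]$. At time $T$ we have $\tilde c=\bar c+(\alpha_{T+1},\alpha'_{T+1})$, and (14) gives $R_T\le2$.

*The case $F(\xi_e)>0$.* Pick $L$ with $\theta(\tau^L(\xi_e))>0$. Consider the path that first sets $U=\xi_e$ by $U$-moves and then $V=U$ by $V$-moves. It then repeats $L$ times the two phases that set $U=\tau(V)$ and $V=U$.

If $\varphi^\star$ were achievable, the limiting credits, defined as in Lemma 4, would have no positive violation. The credit $c_1$ is constant during $U$-moves, and $c_2$ is constant during $V$-moves. So $c_1=0$ after the first phase. By induction, $v_2\le0$ gives $c_2\le0$ after each phase of $U$-moves, and $v_3\le0$ gives $c_1\le0$ after each phase of $V$-moves. At the end of the path, $v_4\le0$ gives $\theta(\tau^L(\xi_e))\le0$, a contradiction. ∎

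## 6. Discussion

The targets of MPS can be improved by almost the whole range of the losses, but no class of closed-form targets contains an optimal one for every game. Both statements hold for the largest of several losses, and already when the game is known.

The constructions use many objectives, and we do not know the smallest $d$ for which these phenomena occur. Theorem 2 concerns exact minimality, and does not rule out simple targets that are close to admissible ones. It also remains open whether every non-additive game with two actions has a closed-form admissible target.

## Appendix A. Proof of Lemma 1

A deterministic strategy achieves $\varphi$ if and only if, for every $\varepsilon>0$, all large enough $T$ and all sequences $y_1,\dots,y_T$,
$$C(\bar r_T)\le\max\{\varphi(y):\|y-\bar y_T\|\le\varepsilon\}+\varepsilon .\tag{15}$$

(a) Against a fixed sequence, a randomized strategy achieving $\varphi$ satisfies (15) with probability at least $1-\varepsilon$, for $T$ beyond a threshold that does not depend on the sequence. The right-hand side is not random. Replace $x_t$ by its expectation, which depends only on $y_1,\dots,y_{t-1}$. Since $C$ is convex and the losses are bounded, Jensen's inequality gives (15) up to an additional $O(\varepsilon)$.

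(b) If $M^{(i)}=0$, then $t_i=0$ and there is nothing to prove. Otherwise, $t_i/\lambda\to\|M^{(i)}\|$ and $\bar y_{t_i}\to M^{(i)}/\|M^{(i)}\|$. The claim follows from (15), the upper semicontinuity of $\varphi$ and the continuity of $\varphi^\star$. Against a constant sequence we have $R_T\ge0$, whence $\psi\ge0$.

(c) Let $y$ attain the maximum in (15). The cost of the new strategy is at most $\varphi(y)+\varepsilon+O(1/T)$. It is also at most $(\varphi^\star+W)(y)+\omega(\varepsilon)+O(1/T)$, where $\omega$ is a modulus of continuity of $\varphi^\star+W$. Since $\varepsilon$ is arbitrary, this gives (15) for $\min\{\varphi,\varphi^\star+W\}$. ∎

## Appendix B. Proof of Lemma 3

A counter machine has finitely many counters with values in $\mathbb N$, and finitely many instructions. Instruction $i$ is of one of two kinds, where $j,i',i''$ depend on $i$:

- an *increment* adds $1$ to counter $j$ and goes to $i'$;
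- a *test* subtracts $1$ from counter $j$ and goes to $i'$ if this counter is positive, and goes to $i''$ otherwise.

Machines start at instruction $1$. Halting is represented by a test of an unused counter that returns to itself. These machines compute all partial recursive functions (Minsky, 1967).

Encode the configuration with instruction $i$ and counter values $\gamma$ as $(\mathbf e_i,\gamma)$, where $\mathbf e_i$ is a basis vector. For real vectors $(\iota,\gamma)$, put $\eta_i=\min\{\iota_i,\gamma_j\}$ and
$$\tau(\iota,\gamma)=(0,\gamma)+\sum_{i\text{ increment}}\iota_i\,(\mathbf e_{i'},\mathbf e_j)+\sum_{i\text{ test}}\Bigl(\eta_i\,(\mathbf e_{i'},-\mathbf e_j)+(\iota_i-\eta_i)\,(\mathbf e_{i''},0)\Bigr).$$
This map is piecewise linear, and it sends each configuration to the next one.

(b) Take a machine for which it is undecidable whether it halts when started with $e$ in its first counter and $0$ in the others. Let $\xi_e$ be this initial configuration, and let $\theta=(\iota_{\mathrm{halt}})_+$.

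(a) For $\nu=(\nu_0,\dots,\nu_m)\in\mathbb N^{m+1}$ with $\nu_0\ge2$, let
$$Q_\nu=\prod_{i=1}^m\Bigl[\frac{\nu_i-1}{\nu_0+1},\ \frac{\nu_i+1}{\nu_0-1}\Bigr].$$
Let $\mathcal D$ be the set of those $\nu$ for which $Q_\nu$ lies in one of the open boxes forming the complement of $Z$. This set is computably enumerable. So there is a machine, started with empty counters, with an instruction $\mathrm{out}\ne1$ such that the values of $(\gamma_0,\dots,\gamma_m)$ at its visits to $\mathrm{out}$ are exactly the elements of $\mathcal D$.

Add coordinates $\pi_0,\dots,\pi_m$, which $\tau$ leaves unchanged, and set
$$J(p_0,\dots,p_m,u)=(u\,\mathbf e_1,\ 0,\ p_0,\dots,p_m),\qquad \theta(\iota,\gamma,\pi)=\Bigl(\iota_{\mathrm{out}}-\max_{0\le i\le m}|\gamma_i-\pi_i|\Bigr)_+ .$$
Then $\theta$ is nonzero and $\theta\circ J=0$. By homogeneity, $(1,z,u)\in E$ if and only if some $\nu\in\mathcal D$ satisfies
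$$|u\nu_0-1|<u\qquad\text{and}\qquad|u\nu_i-z_i|<u\quad\text{for }i=1,\dots,m .\tag{16}$$

For $z\ge0$ and $\nu_0\ge2$, the inequalities (16) give $1/(\nu_0+1)<u<1/(\nu_0-1)$, and then $z\in Q_\nu$. Hence $(1,z,u)\in E$ implies $z\notin Z$.

Conversely, let $z\notin Z$. For any $\nu_0\ge2$, the choices $u=1/\nu_0$ and $\nu_i=\lfloor\nu_0z_i\rfloor$ satisfy (16). The box $Q_\nu$ contains $z$, and its diameter tends to $0$ as $\nu_0\to\infty$. So $\nu\in\mathcal D$ for large $\nu_0$, and then $(1,z,u)\in E$. ∎
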